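\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\widehat{P}}

\title{A Short Proof of Near-Optimal Sample Complexity\\ for Online Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Markov decision processes (CMDPs) model reinforcement learning under a safety budget. Liu, Li and Yang gave two sample complexity bounds for learning a tabular CMDP online. An $\eps$-optimal policy can be found in $\tilde O(SAH^3/\eps^2)$ episodes if it may exceed the budget by $\eps$, and in $\tilde O(SAH^5/(\eps^2\zeta^2))$ episodes if it may not, where $\zeta$ is the Slater constant. We give a short, self-contained proof of both bounds, for every $\eps\in(0,H]$, using a simpler algorithm. The main step places the computed value between a risk-averse and a risk-seeking value of the true MDP. This replaces the entire variance analysis. The constraint is handled by one gradient step per episode and an optimistic reward target, with no duality theory. The only concentration tools are the inequalities of Markov, Hoeffding and Azuma.
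\end{abstract}

\section{Introduction}

A learner in a safety-critical system must collect reward while keeping an expected cost within a budget. The CMDP \cite{altman} is the standard model for this task. Following \cite{vaswani}, one asks for a near-optimal policy under either \textbf{relaxed feasibility}, which tolerates a small excess cost, or \textbf{strict feasibility}, which tolerates none.

The main theorem of Liu, Li and Yang \cite[Theorems 5 and 6]{lly} says that an online learner can meet these two goals with $\tilde O(SAH^3/\eps^2)$ and $\tilde O(SAH^5/(\eps^2\zeta^2))$ episodes, respectively. Here $S$, $A$ and $H$ are the numbers of states, actions and steps. Much of the difficulty lies in the absence of lower-order terms. Their proof has eighteen lemmas and imports three more from Zhang, Chen, Lee and Du \cite{zcld}. It uses empirical Bernstein bonuses, bounds on cumulative variances, strong duality, and an inner primal-dual loop in every episode. We ask:

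\emph{Can the same bounds be proved from first principles, \textbf{without variance estimates} and \textbf{without duality}?}

They can. Our contributions are the following.
\begin{itemize}
\item We give an algorithm that performs one value iteration and one scalar update per episode. Four short lemmas show that its regret and constraint violation are $\tilde O(\sqrt{SAH^3K})$ for every number $K$ of episodes.
\item For relaxed feasibility, this gives $\tilde O(SAH^3/\eps^2)$ episodes for all $\eps\in(0,H]$, with no Slater condition.
\item For strict feasibility, it gives $\tilde O(SAH^5/(\eps^2\zeta^2))$ episodes for all $\eps\in(0,H]$. This includes the range $(0,H-\zeta]$ of \cite{lly}.
\end{itemize}
The model and the guarantees are those of \cite{lly}. The algorithm is different, and we make no claim about theirs. We invoke no regret or sample complexity theorem. In particular, the unconstrained rate of \cite{zcld} is reproved for our model as the case of zero cost.

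\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. For a distribution $p$ and a function $f$ on states, $pf=\sum_s p(s)f(s)$. The symbol $\tilde O$ hides logarithmic factors.

\section{Related Work}

\paragraph{Constrained MDPs.}
Efroni, Mannor and Pirotta \cite{efroni} proved $\sqrt K$ bounds on regret and violation, with larger powers of $S$ and $H$. Zhou \cite{zhou} proves $\sqrt K$ bounds for stronger criteria in linear CMDPs without a Slater condition, but these do not specialize to the rates considered here. Vaswani, Yang and Szepesv\'ari \cite{vaswani} treated both feasibility settings with a generative model. From \cite{vaswani,lly} we keep two devices: rounding the dual variable to a grid, and tightening the budget to obtain strict feasibility.

Our outer loop is an instance of Blackwell approachability \cite{blackwell,abh}, run by online gradient descent \cite{zinkevich}. The closest algorithm is that of Yu, Tian, Zhang and Sra \cite{yu}, who alternate such updates with optimistic value iteration on a scalarized reward. They state a rate of optimal order for approaching a known set, using Bernstein bonuses with upper and lower value estimates. To optimize an objective as well, they impose a geometric condition on the constraints. In our problem the set to be approached depends on the unknown optimal value. One can search for that value, as in \cite{mj}. We instead read an upper bound for it off the current value estimate. Steering toward a target that is chosen afresh in each round also occurs in \cite{bs}.

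\paragraph{Episodic unconstrained MDPs.}
The minimax rates are $\sqrt{SAH^3K}$ for regret and $SAH^3/\eps^2$ for sample complexity, up to logarithms \cite{azar,domingues}; see \cite{zamir} for the removal of the logarithms when $K$ is large. Zhang et al.\ \cite{zcld} attained these rates at all sample sizes. Their key idea is to update the model only when a count doubles, and to take a union bound over the resulting \emph{profiles}. Our Lemma~\ref{lem:surplus} is a short form of that argument.

Our bonus, a constant divided by the visit count, is that of Lee and Oh \cite{leeoh}. So is the idea that optimism need only hold up to an additive error, which they call quasi-optimism. Their analysis uses Freedman's inequality and variance bounds, and leaves a lower-order term quadratic in $S$. Inverse-count bonuses appear earlier in \cite{kolterng,menard}, and in \cite{odonoghue}, where they arise from an exponential utility in a Bayesian setting. The Bellman equation for exponential utility is classical \cite{hm}, and is used for risk-sensitive learning in \cite{fei}.

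What we add is the two-sided comparison with exponential utilities (Lemmas~\ref{lem:lower} and~\ref{lem:upper}), its combination with profiles, and the target rule \eqref{eq:target}.

\section{Problem Setup}

There are $S$ states, $A$ actions and $H$ steps, and every episode starts at a state $s_1$. Let $\cX$ be the set of step-state-action triples $x=(h,s,a)$, and put $N=|\cX|=SAH$. A visit to $x$ yields a known reward $r(x)\in[0,1]$, a known cost $c(x)\in[0,1]$, and a next state drawn from an unknown distribution $P_x$.

For $g:\cX\to[0,1]$ and a policy $\pi$, let $V^\pi_g=\E^\pi\sum_{h=1}^H g(x_h)$, where $x_h=(h,s_h,a_h)$. Policies may be randomized. They include mixtures, which draw one component at the start of the episode and follow it throughout. The value of a mixture is the corresponding average of the values. Given a budget $b\in[0,H]$, the problem is
\begin{equation}\label{eq:cmdp}
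v^*=\max\{V_r^\pi : V_c^\pi\le b\}.
\end{equation}
We assume that it is feasible, and let $\pi^*$ be a solution. The Slater constant is $\zeta=b-\min_\pi V_c^\pi\in[0,b]$. A learner that plays $\pi^1,\dots,\pi^K$ has regret and constraint violation
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(v^*-V_r^{\pi^k}\big),\qquad
\mathrm{CV}(K)=\Big(\sum_{k=1}^K\big(V_c^{\pi^k}-b\big)\Big)_+ .
\]

\paragraph{Relaxed feasibility:} with probability at least $1-\delta$, the output $\bar\pi$ must satisfy
\begin{equation}\label{eq:relaxed}
V_r^{\bar\pi}\ge v^*-\eps\quad\text{and}\quad V_c^{\bar\pi}\le b+\eps .
\end{equation}

\paragraph{Strict feasibility:} the learner is given $\zeta>0$, as in \cite{lly}. With probability at least $1-\delta$, the output must satisfy
\begin{equation}\label{eq:strict}
V_r^{\bar\pi}\ge v^*-\eps\quad\text{and}\quad V_c^{\bar\pi}\le b .
\end{equation}

\section{Methodology}

The analyses in \cite{zcld,lly} compare an empirical mean of a function $f$ with its true mean $P_xf$. The error involves the variance of $f$, so variances must be estimated, tracked and summed. We compare the empirical mean with a different quantity, the exponential mean
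\[
\rho_t(x,f)=\frac1t\ln\big(P_xe^{tf}\big),\qquad t\ne0 .
\]

As usual \cite[Section 4.6]{ls}, we regard all transitions as drawn in advance. Each $x$ has a list $Y_{x,1},\dots,Y_{x,K}$ of samples from $P_x$, all samples are independent, and the $i$-th visit to $x$ leads to $Y_{x,i}$. This does not change the law of the interaction. Let $\hP_{x,m}$ be the empirical distribution of $Y_{x,1},\dots,Y_{x,m}$. For fixed $m$ and $f$, independence gives $\E\exp(mt\hP_{x,m}f)=(P_xe^{tf})^m$, that is,
\begin{equation}\label{eq:identity}
\E\exp\Big(mt\big[\hP_{x,m}f-\rho_t(x,f)\big]\Big)=1 .
\end{equation}
So for $\eta>0$, the empirical mean lies between $\rho_{-\eta}$ and $\rho_\eta$ up to an error of order $1/(\eta m)$. Along an episode, the one-step exponential means compose into the exponential mean of the whole return. By Hoeffding's lemma, this is within $O(\eta H^2)$ of the expected return. The total error will therefore be $\tilde O(N/\eta+\eta H^2K)$, and the best $\eta$ gives the desired rate.

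\paragraph{Parameters.}
Given $K\ge1$ and $\delta\in(0,1)$, set
\[
\beta=\log_2\frac{4N(K+1)^2}{\delta},\quad
\eta=\frac1H\min\Big\{1,\sqrt{N\beta^3/K}\Big\},\quad
J=\lfloor\log_2K\rfloor,\quad
\Theta=\Big\{0,\frac1K,\frac2K,\dots,1\Big\}.
\]
Since $e^\beta\ge2^\beta$, we have
\begin{equation}\label{eq:beta}
\beta\ge\max\{4,J+2\},\qquad N(K+1)^2e^{-\beta}\le\delta/4 .
\end{equation}

\paragraph{Planning.}
A weight $\theta\in\Theta$ merges reward and cost into one function with values in $[0,1]$,
\[
g_\theta=(1-\theta)r+\theta(1-c),\qquad\text{so that}\qquad
V^\pi_{g_\theta}=(1-\theta)V_r^\pi+\theta(H-V_c^\pi).
\]
A \emph{count vector} is a map $n:\cX\to\{1,2,4,\dots,2^J\}$. Given $n$ and $\theta$, put $V^{n,\theta}_{H+1}=0$. For $h=H,\dots,1$ and $x=(h,s,a)$, define
\begin{equation}\label{eq:vi}
Q^{n,\theta}(x)=\min\Big\{H,\ g_\theta(x)+\hP_{x,n(x)}V^{n,\theta}_{h+1}+\frac{\beta}{\eta\,n(x)}\Big\},
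\qquad V^{n,\theta}_h(s)=\max_aQ^{n,\theta}(h,s,a).
\end{equation}
All these values lie in $[0,H]$. If $n(x)=1$, then $Q^{n,\theta}(x)=H$ whatever $Y_{x,1}$ is, because $\beta/\eta\ge H$. Hence Algorithm~\ref{alg} needs only samples that it has already observed.

\paragraph{Choosing the weight.}
We move $\theta$ up when the excess cost is larger than the reward shortfall, and down when it is smaller. The shortfall should be measured from $v^*$, which is unknown. We measure it from the largest value of $v^*$ that is consistent with the current estimate $V_1^k(s_1)$:
\begin{equation}\label{eq:target}
v_k=\max\Big\{v\in[0,H]:\ (1-\theta_k)v+\theta_k(H-b)\le V_1^k(s_1)+\tfrac18\eta H^2\Big\}.
\end{equation}
If the set is empty, we put $v_k=0$. Ties in the algorithm are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{Value iteration with a moving weight}\label{alg}
\KwIn{$K$, $\delta$, $r$, $c$ and the budget $b$.}
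$\theta_1\leftarrow0$\;
\For{$k=1,\dots,K$}{
For each $x$, let $n^k(x)$ be the largest power of two that is at most $\max\{1,\text{number of visits to $x$ before episode $k$}\}$\;
Compute $Q^k=Q^{n^k,\theta_k}$ and $V^k=V^{n^k,\theta_k}$ by \eqref{eq:vi}, and $v_k$ by \eqref{eq:target}\;
Play the deterministic policy $\pi^k$ that is greedy for $Q^k$\;
Observe the trajectory $x_1^k,\dots,x_H^k$, its total reward $R_k$ and its total cost $C_k$\;
$d_k\leftarrow(C_k-b)-(v_k-R_k)$\;
$\theta_{k+1}\leftarrow$ the point of $\Theta$ nearest to $\theta_k+d_k/(2H\sqrt K)$\;
}
\KwRet{the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$}
\end{algorithm}

\section{Main Results and Analysis}

We bound regret and violation first, and then deduce the sample complexities. The four supporting lemmas are proved in Appendices~\ref{app:regret} and~\ref{app:dual}. Appendix~\ref{app:tools} states the two textbook inequalities that we quote. Throughout, $\E_k$ denotes conditional expectation given the first $k-1$ episodes, $g_k=g_{\theta_k}$, and
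\[
\Gamma=7\sqrt{SAH^3K\beta^3}.
\]

\subsection{Regret and constraint violation results}

\begin{theorem}[Regret and violation for relaxed feasibility]\label{thm:main}
For every $K\ge1$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $\mathrm{Regret}(K)\le\Gamma$ and $\mathrm{CV}(K)\le\Gamma$.
\end{theorem}

\begin{proof}
If $K<N\beta^3$, both quantities are at most $HK\le\Gamma$. So assume $K\ge N\beta^3$, which gives $\eta H=\sqrt{N\beta^3/K}$. Define the \emph{surplus} at $x=(h,s,a)$, and its sum over episode $k$, by
\begin{equation}\label{eq:surplus}
\xi_k(x)=\big(Q^k(x)-g_k(x)-\rho_\eta(x,V^k_{h+1})\big)_+,\qquad B_k=\sum_{h=1}^H\xi_k(x_h^k).
\end{equation}
The function $\xi_k$ is determined by the first $k-1$ episodes. By Lemmas~\ref{lem:lower}--\ref{lem:ogd}, with probability at least $1-\delta/2$ the following hold for all $k\in[K]$ and $\theta\in\{0,1\}$:
\begin{align}
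V_1^k(s_1)&\ge\max_\pi V^\pi_{g_k}-\tfrac18\eta H^2,\label{eq:a}\\
V_1^k(s_1)&\le V^{\pi^k}_{g_k}+2\,\E_k\min\{B_k,H\}+\tfrac98\eta H^2,\label{eq:b}\\
\textstyle\sum_kB_k&\le2N\beta^3/\eta,\label{eq:c}\\
\textstyle\sum_k(\theta-\theta_k)d_k&\le3H\sqrt K.\label{eq:d}
\end{align}

Let $p_k=v_k-V_r^{\pi^k}$ and $q_k=V_c^{\pi^k}-b$, so that $\E_kd_k=q_k-p_k$. Since $V^{\pi^*}_{g_k}\ge(1-\theta_k)v^*+\theta_k(H-b)$, inequality \eqref{eq:a} shows that $v^*$ belongs to the set in \eqref{eq:target}. That set is therefore nonempty, and $v_k\ge v^*$. It now suffices to prove $\sum_kp_k\le\Gamma$ and $\sum_kq_k\le\Gamma$.

By \eqref{eq:target} and \eqref{eq:b},
\[
(1-\theta_k)p_k+\theta_kq_k=(1-\theta_k)v_k+\theta_k(H-b)-V^{\pi^k}_{g_k}
\le\tfrac54\eta H^2+2\,\E_k\min\{B_k,H\}.
\]
Fix $\theta\in\{0,1\}$, and add $(\theta-\theta_k)(q_k-p_k)$ to both sides. This gives
\[
(1-\theta)p_k+\theta q_k\le\tfrac54\eta H^2+\E_kW_k,
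\qquad\text{where } W_k=2\min\{B_k,H\}+(\theta-\theta_k)d_k .
\]
We always have $|d_k|\le2H$, so $W_k\in[-2H,4H]$. By the Azuma--Hoeffding inequality, $\sum_k\E_kW_k\le\sum_kW_k+5H\sqrt{K\beta}$, except with probability $e^{-\beta}\le\delta/4$. Together with \eqref{eq:c}, \eqref{eq:d} and $\beta\ge4$, this yields
\begin{align*}
\sum_k\big((1-\theta)p_k+\theta q_k\big)
&\le\tfrac54\eta H^2K+\frac{4N\beta^3}{\eta}+3H\sqrt K+5H\sqrt{K\beta}\\
&\le\big(\tfrac54+4+\tfrac38+\tfrac54\big)H\sqrt{NK\beta^3}\le\Gamma .
\end{align*}
The cases $\theta=0$ and $\theta=1$ are the two required bounds. The total failure probability is at most $\delta/2+2\cdot\delta/4=\delta$.
\end{proof}

\begin{theorem}[Regret and violation for strict feasibility]\label{thm:tight}
Let $0<\Delta\le\zeta$, and run Algorithm~\ref{alg} with budget $b-\Delta$. With probability at least $1-\delta$, its regret and violation for the original problem \eqref{eq:cmdp} satisfy
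\[
\mathrm{Regret}(K)\le\Gamma+HK\Delta/\zeta,\qquad \mathrm{CV}(K)\le(\Gamma-K\Delta)_+ .
\]
\end{theorem}

\begin{proof}
Mix a policy of minimum cost, with weight $\Delta/\zeta$, and $\pi^*$, with weight $1-\Delta/\zeta$. The mixture has cost at most $b-\Delta$ and reward at least $v^*-H\Delta/\zeta$. So the problem with budget $b-\Delta$ is feasible, and its optimal value is at least $v^*-H\Delta/\zeta$. Apply Theorem~\ref{thm:main} to that problem.
\end{proof}

\subsection{Sample complexity bounds}

Because $\bar\pi$ is the uniform mixture of the policies played,
\begin{equation}\label{eq:average}
v^*-V_r^{\bar\pi}=\mathrm{Regret}(K)/K,\qquad V_c^{\bar\pi}-b\le\mathrm{CV}(K)/K .
\end{equation}
For $\eps\in(0,H]$, define
\[
K(\eps)=\Big\lceil C\,\frac{SAH^3}{\eps^2}\,\ell^3\Big\rceil,
\qquad\text{where }\ell=\log_2\frac{2SAH^3}{\eps^2\delta}\ge1
\]
and $C\ge2$ is an absolute constant. With $K=K(\eps)$ we have $\beta=O(\ell\log C)$. We fix $C$ large enough that $49\beta^3\le C\ell^3$, and then $\Gamma\le K\eps$.

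\begin{theorem}[Sample complexity for relaxed feasibility]
Let $\eps\in(0,H]$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg} for $K(\eps)=\tilde O(SAH^3/\eps^2)$ episodes. Its output satisfies \eqref{eq:relaxed} with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:main} with \eqref{eq:average} and $\Gamma\le K\eps$.
\end{proof}

\begin{theorem}[Sample complexity for strict feasibility]
Let $\zeta>0$, $\eps\in(0,H]$ and $\delta\in(0,1)$, and put $\Delta=\eps\zeta/(2H)$. Run Algorithm~\ref{alg} with budget $b-\Delta$ for $K(\Delta)=\tilde O(SAH^5/(\eps^2\zeta^2))$ episodes. Its output satisfies \eqref{eq:strict} with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We have $\Delta\le\min\{\zeta,\eps\}/2$ and $\Gamma\le K\Delta$. Theorem~\ref{thm:tight} therefore gives $\mathrm{CV}(K)=0$ and $\mathrm{Regret}(K)/K\le\Delta+\eps/2\le\eps$. Now use \eqref{eq:average}.
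\end{proof}

\appendix

\section{Regret Analysis}\label{app:regret}

\begin{lemma}[Risk-averse lower bound]\label{lem:lower}
With probability at least $1-\delta/4$, every count vector $n$ and every $\theta\in\Theta$ satisfy
\[
V_1^{n,\theta}(s_1)\ge\max_\pi V^\pi_{g_\theta}-\tfrac18\eta H^2 .
\]
\end{lemma}

\begin{proof}
For each $\theta$, fix a deterministic Markov policy $\mu^\theta$ that is optimal for $g_\theta$ in the true MDP. Define its risk-averse value
\[
L_h^\theta(s)=-\frac1\eta\ln\E^{\mu^\theta}\Big[\exp\Big(-\eta\sum_{j=h}^Hg_\theta(x_j)\Big)\,\Big|\,s_h=s\Big]\in[0,H],
\qquad L^\theta_{H+1}=0 .
\]
These functions are not random. Apply Markov's inequality to \eqref{eq:identity} with $t=-\eta$, and take a union bound. Except with probability $NK(K+1)e^{-\beta}\le\delta/4$,
\[
\hP_{x,m}L^\theta_{h+1}+\frac{\beta}{\eta m}\ge\rho_{-\eta}(x,L^\theta_{h+1})
\qquad\text{for all }x=(h,s,a),\ m\in[K],\ \theta\in\Theta .
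\]
On this event, $V_h^{n,\theta}\ge L_h^\theta$ by backward induction. Both sides vanish at $h=H+1$. If the claim holds at $h+1$, then for $x=(h,s,\mu^\theta_h(s))$,
\[
V_h^{n,\theta}(s)\ge Q^{n,\theta}(x)\ge\min\big\{H,\ g_\theta(x)+\rho_{-\eta}(x,L^\theta_{h+1})\big\}=L_h^\theta(s).
\]
The equality holds because $L_h^\theta(s)=g_\theta(x)+\rho_{-\eta}(x,L^\theta_{h+1})$ by the Markov property. Finally, the return lies in $[0,H]$, so Hoeffding's lemma gives $L_1^\theta(s_1)\ge V^{\mu^\theta}_{g_\theta}-\eta H^2/8$.
\end{proof}

\begin{lemma}[Risk-seeking upper bound]\label{lem:upper}
With $B_k$ as in \eqref{eq:surplus}, every episode $k$ satisfies
\[
V_1^k(s_1)\le V^{\pi^k}_{g_k}+2\,\E_k\min\{B_k,H\}+\tfrac98\eta H^2 .
\]
\end{lemma}

\begin{proof}
Condition on the first $k-1$ episodes, and write $x_h=(h,s_h,a_h)$ for the trajectory of episode $k$. Since $\pi^k$ is deterministic and greedy, $s_h$ determines $x_h$, and
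\[
V_h^k(s_h)=Q^k(x_h)\le g_k(x_h)+\xi_k(x_h)+\rho_\eta(x_h,V^k_{h+1}).
\]
After exponentiation, this says that $(e^{\eta M_h})_{h\le H+1}$ is a submartingale for the filtration generated by the states, where
\[
M_h=\sum_{j<h}\big(g_k(x_j)+\xi_k(x_j)\big)+V_h^k(s_h).
\]
Let $\tau$ be the first $h\le H$ with $\sum_{j\le h}\xi_k(x_j)>H$, and let $\tau=H+1$ if there is none. This is a stopping time. Put $G=\sum_{h=1}^Hg_k(x_h)$. If $B_k\le H$, then $M_\tau=G+B_k$. If $B_k>H$, then $M_\tau\le G+H+H$. In both cases,
\[
M_\tau\le X:=G+2\min\{B_k,H\}\in[0,3H].
\]
Optional stopping and Hoeffding's lemma now give
\[
e^{\eta V_1^k(s_1)}=e^{\eta M_1}\le\E_ke^{\eta M_\tau}\le\E_ke^{\eta X}\le\exp\big(\eta\,\E_kX+\tfrac98\eta^2H^2\big).
\]
Take logarithms and use $\E_kG=V^{\pi^k}_{g_k}$.
\end{proof}

\begin{lemma}[Total surplus]\label{lem:surplus}
With probability at least $1-\delta/4$, we have $\sum_{k=1}^KB_k\le2N\beta^3/\eta$.
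\end{lemma}

\begin{proof}
Following \cite{zcld}, call a coordinatewise nondecreasing sequence $\sigma=(m^1,\dots,m^K)$ of count vectors a \emph{profile}. A profile is determined by the numbers $\#\{k:m^k(x)\ge2^j\}$ for $x\in\cX$ and $j\in[J]$. So there are at most $(K+1)^{NJ}$ profiles.

Fix a nonrandom profile $\sigma$. For $x=(h,s,a)$, define
\[
Z_x(\sigma)=\max_{k\in[K],\,\theta\in\Theta}\ \eta\,m^k(x)
\Big(\hP_{x,m^k(x)}V_{h+1}^{m^k,\theta}-\rho_\eta\big(x,V_{h+1}^{m^k,\theta}\big)\Big)_+ .
\]
By \eqref{eq:vi}, the functions $V_{h+1}^{m^k,\theta}$ depend only on the sample lists at steps after $h$. Bound the maximum by a sum, and apply \eqref{eq:identity} with $t=\eta$ to each term. This gives
\[
\E\big[e^{Z_x(\sigma)}\,\big|\,\text{all lists except that of }x\big]\le1+K(K+1)\le(K+1)^2 .
\]
Now integrate $\prod_xe^{Z_x(\sigma)}$ over the lists one at a time, in order of increasing $h$. When the list of $x$ is reached, $e^{Z_x(\sigma)}$ is the only remaining factor that depends on it, and we replace that factor by $(K+1)^2$. Hence
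\[
\E\exp\Big(\sum_xZ_x(\sigma)\Big)\le(K+1)^{2N}.
\]
By \eqref{eq:beta}, $K+1\le e^{\beta/2}$ and $J+2\le\beta$. Markov's inequality and a union bound over profiles therefore give
\[
\Pr\Big(\exists\sigma:\ \sum_xZ_x(\sigma)>N\beta^2\Big)\le(K+1)^{N(J+2)}e^{-N\beta^2}\le e^{-N\beta^2/2}\le e^{-\beta}\le\delta/4 .
\]

Outside this event, take $\sigma=(n^1,\dots,n^K)$, the profile that the algorithm actually produces. By \eqref{eq:vi} and \eqref{eq:surplus},
\[
\xi_k(x)\le\frac{\beta+Z_x(\sigma)}{\eta\,n^k(x)}\qquad\text{for all $k$ and $x$.}
\]
Each $x$ is visited at most once per episode. So at most two of its visits have $n^k(x)=1$, and at most $2^j$ have $n^k(x)=2^j$, for each $j\in[J]$. The sum of $1/n^k(x)$ over the visits to $x$ is thus at most $J+2\le\beta$. Consequently,
\[
\sum_kB_k\le\frac\beta\eta\sum_x\big(\beta+Z_x(\sigma)\big)\le\frac{\beta}{\eta}\big(N\beta+N\beta^2\big)\le\frac{2N\beta^3}{\eta}.\qedhere
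\]
\end{proof}

\section{Weight Update Analysis}\label{app:dual}

This is the usual bound for online gradient descent \cite{zinkevich}, with a rounding term.

\begin{lemma}\label{lem:ogd}
For every $\theta\in[0,1]$, we have $\sum_{k=1}^K(\theta-\theta_k)d_k\le3H\sqrt K$.
\end{lemma}

\begin{proof}
The update can be carried out by clipping $\theta_k+d_k/(2H\sqrt K)$ to $[0,1]$ and then rounding to $\Theta$. Clipping does not increase the distance to $\theta$. Rounding moves the point by at most $1/(2K)$, so it increases the squared distance by at most $1/K$. Since $|d_k|\le2H$,
\[
(\theta_{k+1}-\theta)^2\le\Big(\theta_k-\theta+\frac{d_k}{2H\sqrt K}\Big)^2+\frac1K
\le(\theta_k-\theta)^2-\frac{(\theta-\theta_k)d_k}{H\sqrt K}+\frac2K .
\]
Sum over $k$ and use $(\theta_1-\theta)^2\le1$.
\end{proof}

\section{Useful Inequalities}\label{app:tools}

\paragraph{Hoeffding's lemma \cite{hoeffding}.}
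If $X$ takes values in an interval of length $w$, then $\ln\E e^{tX}\le t\,\E X+t^2w^2/8$ for every real $t$.

\paragraph{The Azuma--Hoeffding inequality \cite{hoeffding,azuma}.}
Let $W_1,\dots,W_K$ be adapted to a filtration $(\mathcal F_k)_{k\ge0}$ and take values in a fixed interval of length $w$. For every $u>0$, with probability at least $1-e^{-u}$,
\[
\sum_{k=1}^K\E[W_k\mid\mathcal F_{k-1}]\le\sum_{k=1}^KW_k+w\sqrt{Ku/2}.
\]

\end{document}
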